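# Sharp discrepancy bounds for inexact parareal Krylov subspace methods in optimal control of the heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the reduced Hessian of a distributed control problem for the heat equation. We estimate the error made when the state and adjoint equations are each solved by two or more parareal iterations, with backward Euler as fine and coarse scheme. Du, Sarkis, Schaerer, and Szyld bounded this error by a quantity that grows with the time horizon and with the number of coarse subintervals. We prove an explicit bound that involves the time grid only through the coarse step. It is of second order in this step for the tracking term and of first order for the terminal term. A refined bound is matched by a lower bound, for all iteration counts from two until termination, if the coarse step is small and the spatial mesh is sufficiently fine. The ratio of the two bounds is controlled by the domain and the horizon alone. For equal numbers of state and adjoint iterations, we obtain such matching bounds in the energy norm of the Hessian as well. We also give an upper bound for convection–diffusion with a divergence-free velocity, and a computable choice of iteration counts that guarantees convergence of the inexact full orthogonalization method (FOM).

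**Key words.** parabolic optimal control, reduced Hessian, inexact Krylov subspace methods, parareal, two-sided bounds

## 1. Introduction

Optimization problems constrained by a parabolic equation lead, after discretization, to saddle point systems that couple all time levels. Eliminating the state and the Lagrange multiplier leaves a symmetric positive definite system for the control,

$$
\mathbf H\mathbf u=\mathbf b,\qquad \mathbf H=\mathbf G+\mathbf N^T\mathbf E^{-T}\mathbf K\mathbf E^{-1}\mathbf N. \tag{1.1}
$$

Here $\mathbf E$ is the space-time matrix of the state equation, $\mathbf N$ is the control matrix, and $\mathbf G$, $\mathbf K$ come from the cost functional. A product with the reduced Hessian $\mathbf H$ calls for one integration forward in time and one backward.

Du, Sarkis, Schaerer, and Szyld [6] replace these integrations by $n_1$ and $n_2$ iterations of the parareal method [11]. The product with a unit vector $\mathbf s$ then becomes $(\mathbf H+\mathbf D)\mathbf s$, and the theory of inexact Krylov subspace methods [14, 16] specifies how large the discrepancy matrix $\mathbf D$ may be. To apply that theory one must know how $\mathbf D$ depends on $n_1$ and $n_2$. The main result of [6], Theorem 3.5 there, is

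$$
\|\mathbf D\|_2\le 4T\,\frac{\alpha T+\beta}{\gamma}\Big(\hat k\rho_{n_1}\rho_{n_2}+\hat k^{1/2}(\rho_{n_1}+\rho_{n_2})\Big)\|\mathbf G\|_2 . \tag{1.2}
$$

In this formula $T$ is the horizon, $\hat k=T/\Delta T$ is the number of coarse subintervals, $\rho_n=(0.2984\ldots)^n$, and $\alpha,\beta,\gamma$ weigh the tracking, terminal, and control costs. The bound deteriorates as processors are added, whereas the iteration counts reported in [6] stay roughly constant.

We show that the discrepancy in fact tends to zero as a fixed horizon is divided into more subintervals. In the same setting, and for $n_1,n_2\ge2$, we prove (Theorem 3.5)

$$
\|\mathbf D\|_2\le \Delta T\,\frac{3\alpha\Delta T+\beta}{\gamma}\big(\rho_{n_1}\rho_{n_2}+\rho_{n_1}+\rho_{n_2}\big)\|\mathbf G\|_2 . \tag{1.3}
$$

This gains a factor of at least $\hat k^{5/2}$ in the tracking term and $\hat k^{3/2}$ in the terminal term.

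We then determine the exact order of the worst-case discrepancy, for small $\Delta T$ and sufficiently fine spatial meshes (Theorem 3.6). The result covers all $n=\min\{n_1,n_2\}$ from $2$ to $\hat k-2$; for larger $n$ the discrepancy is zero. For $n\le\hat k/2-1$ the order is

$$
\frac{\alpha\,\Delta T^2+\beta\,\Delta T\,n^{-1/4}}{\gamma}\,\rho_*^{\,n}, \tag{1.4}
$$

where $\rho_*\le0.2984\ldots$ is the convergence factor for the given coarsening ratio. The constant in the upper bound is absolute, and the one in the lower bound depends only on the domain and on $T$. For $n_1=n_2$ we also find the exact order relative to $\mathbf H$. In that norm, for $\alpha>0$, the factor $\gamma^{-1}$ in the leading term improves to $\gamma^{-1/4}$.

The parareal iteration itself is well understood. Its Toeplitz structure and the factor $0.2984\ldots$ are due to Gander and Vandewalle [9]. Mathew, Sarkis, and Schaerer [13] used this factor to analyze preconditioners for the control problem. The sum called $\theta_1$ below is the generating function bound of [8, Theorem 2.8], and related sums were recently estimated for semilinear equations in [10]. Tight Euclidean norm bounds for the iteration matrix are given in [4, 15]. Inserting those bounds in the proof of (1.2) would remove $\hat k$ but leave the factor $T(\alpha T+\beta)$.

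Powers of $\Delta T$ are known to appear in the parareal error for smooth data [1]. Here the controls are only square integrable. The gain comes from the smoothing of the state and adjoint equations, much as in the duality estimates for spatially coarsened Hessians in [5]. For the lower bounds the difficulty is that the state and adjoint errors may cancel. We rule this out by testing with controls for which parareal is exact.

Parareal has also been combined with inexact conjugate gradients in data assimilation [2], and time-parallel iterations for the coupled optimality system are analyzed in [7, 12]. We are not aware of an earlier bound for $\mathbf D$ that decays with $\Delta T$, or of an earlier lower bound.

Section 2 describes the control problem. Section 3 contains the estimates of the discrepancy and their extension to convection–diffusion. In Section 4 we apply them to inexact FOM.

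## 2. The control problem and its reduced Hessian

We use the discretization of [6]. Let $\Omega$ be a bounded interval or polygon, and let $\lambda_\Omega$ be its first Dirichlet eigenvalue. For $\alpha,\beta\ge0$ and $\gamma>0$, the problem is to minimize

$$
\frac\alpha2\|z-\tilde y\|^2+\frac\beta2\|z(T)-\tilde y(T)\|^2+\frac\gamma2\|v\|^2
$$

subject to $z_t-\Delta z=v$ in $(0,T)\times\Omega$, with homogeneous Dirichlet conditions and a given initial value. Throughout, $\|\cdot\|$ and $(\cdot,\cdot)$ denote the $L^2$ norm and inner product over the domain of the functions concerned. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the spectral norm. The Hessian does not depend on the target or on the initial value, so we set both to zero.

On a quasi-uniform family of meshes, let $Y_h\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions and $V_h$ the space of piecewise constants. Define $A:Y_h\to Y_h$ by $(Ay,y')=(\nabla y,\nabla y')$, and let $B:V_h\to Y_h$ be the $L^2$ projection. Then $A$ is self-adjoint, $A\ge\lambda_\Omega$, and $\|B\|\le1$.

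Let $\tau$ be the fine time step. A control $v$ takes the value $v_l\in V_h$ on $((l-1)\tau,l\tau)$. Its state $z=z(v)$ is continuous and piecewise linear in time, with nodal values given by

$$
\frac{z_l-z_{l-1}}\tau+Az_l=Bv_l,\qquad z_0=0. \tag{2.1}
$$

Put $\langle y,y'\rangle=\alpha(y,y')+\beta(y(T),y'(T))$. With boldface for coefficient vectors, the matrices in (1.1) satisfy

$$
\mathbf w^T\mathbf G\mathbf v=\gamma(v,w),\qquad \mathbf w^T\mathbf H\mathbf v=\gamma(v,w)+\langle z(v),z(w)\rangle .
$$

We also use the norm $\|z\|_\tau^2=\tau\sum_l\|z_l\|^2$. Since $q^2/4\le(p^2+pq+q^2)/3\le(p^2+q^2)/2$ and $z_0=0$,

$$
\|z\|\le\|z\|_\tau\le2\|z\|. \tag{2.2}
$$

## 3. Inexact parareal products with the Schur complement

We first express the parareal error through a Toeplitz matrix. We then estimate the discrepancy for a single eigenvalue, and finally return to the full problem. Except in Section 3.4, the symbols $\lesssim$ and $\gtrsim$ and the letters $c$ and $C$ refer to positive absolute constants.

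### 3.1. The parareal approximation

Let $\Delta T=\hat m\tau$ with an integer $\hat m\ge2$, and let $T=\hat k\Delta T$ and $T_k=k\Delta T$. Define

$$
f(x)=(1+x/\hat m)^{-\hat m},\qquad g(x)=(1+x)^{-1}.
$$

With $f$ and $g$ evaluated at $\Delta T A$, the values $Z_k=z(T_k)$ satisfy $Z_k=fZ_{k-1}+S_k$, where $S_k$ is the contribution of the control on $(T_{k-1},T_k)$. The parareal iterates are

$$
Z_k^{i+1}=gZ_{k-1}^{i+1}+(f-g)Z_{k-1}^i+S_k,\qquad Z_k^0=0,\quad Z_0^i=0. \tag{3.1}
$$

This is the iteration of [6, Section 3.1.1] with both block bidiagonal matrices scaled to have identity diagonal blocks. The convergence factor used in [6] refers to this standard scaling.

The approximate state $z^n(v)$ is obtained on each $(T_k,T_{k+1}]$ by running (2.1) from $Z_k^n$. The adjoint solver is the transpose of the forward one. Thus the inexact Hessian is given by

$$
\mathbf w^T\mathbf H_{n_1,n_2}\mathbf v=\gamma(v,w)+\langle z^{n_1}(v),z^{n_2}(w)\rangle ,
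$$

and the discrepancy matrix of [6] is $\mathbf D=(\mathbf H_{n_1,n_2}-\mathbf H)\mathbf s\mathbf s^T$ with $|\mathbf s|=1$. We study

$$
\varepsilon_G=\|\mathbf G^{-1/2}(\mathbf H_{n_1,n_2}-\mathbf H)\mathbf G^{-1/2}\|_2,\qquad
\varepsilon_H=\|\mathbf H^{-1/2}(\mathbf H_{n_1,n_2}-\mathbf H)\mathbf H^{-1/2}\|_2 .
$$

We have

$$
\varepsilon_G\,\lambda_{\min}(\mathbf G)\le\max_{|\mathbf s|=1}\|\mathbf D\|_2\le\varepsilon_G\|\mathbf G\|_2 . \tag{3.2}
$$

The outer terms are comparable by quasi-uniformity, and they coincide if all elements have the same measure.

Write $e^n(v)=z(v)-z^n(v)$. The bilinear form of $\mathbf H_{n_1,n_2}-\mathbf H$ is

$$
d(v,w)=-\langle e^{n_1}(v),z(w)\rangle-\langle z(v),e^{n_2}(w)\rangle+\langle e^{n_1}(v),e^{n_2}(w)\rangle . \tag{3.3}
$$

Until the end of Section 3.2 we consider the scalar problem $A=\lambda>0$, $B=1$. We set $x=\lambda\Delta T$, $\xi=\min\{1,x\}$, and $r=(1+\tau\lambda)^{-1}$, so that $f=r^{\hat m}$.

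Let $Z=(Z_1,\dots,Z_{\hat k-1})^T$ and $e_k^n=Z_k-Z_k^n$. By (3.1), $e_k^{i+1}=ge_{k-1}^{i+1}+(f-g)e_{k-1}^i$. Solving this recurrence as in [9] gives

$$
(e_k^n)_{k=1}^{\hat k-1}=(-1)^n\mathbf C_nZ,\qquad(\mathbf C_n)_{ki}=c_{n,k-i},\qquad c_{n,j}=\binom{j-1}{n-1}(g-f)^ng^{j-n},
$$

where $c_{n,j}=0$ for $j<n$. Let $\chi$ be the piecewise linear function on $[0,\Delta T]$ with $\chi(i\tau)=r^i$, so that $f\le\chi\le1$. On $(T_k,T_{k+1}]$ we have $e^n(t)=e_k^n\chi(t-T_k)$. Therefore

$$
\|e^n\|=\|\chi\|\,|\mathbf C_nZ|,\qquad |e^n(T)|=f\,|(\mathbf C_nZ)_{\hat k-1}|. \tag{3.4}
$$

For $p=1,2$ we define

$$
\theta_p(n,x)=\Big(\sum_{j=n}^{\hat k-2}|c_{n,j}|^p\Big)^{1/p},\qquad\Theta_p(n)=\sup_{x>0}\theta_p(n,x). \tag{3.5}
$$

The numbers $\Theta_p(n)$ depend only on $n$, $\hat k$, and $\hat m$. For $n\ge\hat k-1$ they vanish, and so does $e^n$. Note that $\theta_2$ is the Euclidean norm of the last row of $\mathbf C_n$.

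The convergence factor of one mode is $\rho(x)=(g-f)/(1-g)$. It equals $\varphi(x)/x$, where

$$
\varphi(x)=1-(1+x)f(x),\qquad\varphi'(x)=(1-1/\hat m)\,x\,(1+x/\hat m)^{-\hat m-1}. \tag{3.6}
$$

Hence

$$
0<\rho(x)\le\min\{x/2,\,1/x\}. \tag{3.7}
$$

The function $\varphi'$ is strictly increasing on $[0,1]$, and so is $\rho$. Thus $\rho_*=\max\rho$ is attained at some $x_*\ge1$. Since $f\ge e^{-x}$,

$$
\rho_*\le\rho_\infty:=\max_{x>0}\frac{1-(1+x)e^{-x}}x=0.2984\ldots;
$$

see [9]. As in (1.2), we write $\rho_n=\rho_\infty^n$.

The first lemma collects the properties of the sums (3.5).

**LEMMA 3.1.** *Let $n\ge1$ and $p\in\{1,2\}$. In* (b)–(d), *assume $n\le\hat k-2$.*

(a) *We have $\theta_p(n+1,x)\le\theta_p(n,x)\le\rho(x)^n$ and $\theta_2(n,x)\le(x/2)^{1/2}\rho(x)^n$.*

(b) *We have $\Theta_p(n)\ge12^{-n}$, and the supremum is attained at a point $x_0\in[1/6,12]$. If $n\ge2$, then $\theta_p(n,x)\le36\,\xi^2\,\Theta_p(n)$ for all $x>0$.*

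(c) *For $x\in[1/7,13]$, we have $\theta_p(n,x)\ge\exp(-Cn(x-x_0)^2)\,\Theta_p(n)$.*

(d) *We have $\Theta_1(n)\le\rho_*^n$ and $\Theta_2(n)\lesssim n^{-1/4}\rho_*^n$. If $2n\le\hat k-2$, then also $\Theta_1(n)\ge\rho_*^n/2$ and $\Theta_2(n)\gtrsim n^{-1/4}\rho_*^n$.*

*Proof.* (a) The sequence $c_{n+1,\cdot}$ is the convolution of $c_{n,\cdot}$ with $c_{1,\cdot}$, and $\sum_jc_{1,j}=\rho(x)$. Young's inequality gives $\theta_p(n+1,x)\le\rho(x)\theta_p(n,x)$. It remains to note that $\theta_1(1,x)\le\rho(x)$ and

$$
\theta_2(1,x)^2\le\frac{(g-f)^2}{1-g^2}=\frac{x}{2+x}\,\rho(x)^2 .
$$

(b) Since $f\le(1+x/2)^{-2}$, we have $\theta_p(n,2)\ge(g(2)-f(2))^n\ge12^{-n}$. By (a) and (3.7), $\theta_p(n,x)<12^{-n}$ outside $[1/6,12]$. The last assertion is clear for $x\ge1/6$. For $x<1/6$ and $n\ge2$ it follows from $(x/2)^n\le36x^2\,12^{-n}$.

(c) On $[1/7,13]$ the function $g-f$ is bounded away from zero, and its first two derivatives are bounded, uniformly in $\hat m$. Also, $\log g$ is convex. Hence each function $\log c_{n,j}(x)+Cn(x-x_0)^2$ is convex there. Sums and positive powers of log-convex functions are log-convex, so $\log\theta_p(n,x)+Cn(x-x_0)^2$ is convex as well. Its derivative vanishes at $x_0$, which is therefore a minimum point.

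(d) We have $c_{n,j}=\rho(x)^n\,\mathbb P(X=j)$, where $X$ is the time of the $n$th success in independent trials with success probability $1-g$. For $x\le12$ and $|t|\le\pi$,

$$
|\mathbb Ee^{itX}|=\big(1+4g(1-g)^{-2}\sin^2(t/2)\big)^{-n/2}\le e^{-cnt^2}.
$$

Fourier inversion gives $\sum_j\mathbb P(X=j)^2\le\max_j\mathbb P(X=j)\lesssim n^{-1/2}$. With (a) and (b), this proves the upper bounds.

For the lower bounds take $x=x_*$, so that $1-g\ge1/2$. Then $\mathbb P(X\le2n)\ge1/2$, which gives the bound for $\Theta_1$. Moreover, $\operatorname{Var}X=ng/(1-g)^2\le2n$. By Chebyshev's inequality, the integers $j\le2n$ with $|j-\mathbb EX|<\sqrt{8n}$ carry probability at least $1/4$. There are at most $7\sqrt n$ of them, and the Cauchy–Schwarz inequality gives the bound for $\Theta_2$. ∎

Next we show that $\theta_1$ gives the size of $\mathbf C_n$ in the spectral norm, even when $n$ is close to $\hat k$.

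**LEMMA 3.2.** *For all $n\ge1$ and $x>0$, we have $\theta_1(n,x)/16\le\|\mathbf C_n\|_2\le\theta_1(n,x)$.*

*Proof.* The upper bound is Young's inequality. For the lower bound we may assume $n\le\hat k-2$. The ratios $c_{n,j+1}/c_{n,j}=gj/(j-n+1)$ are nonincreasing, so the sequence $c_{n,j}$, $n\le j\le\hat k-2$, is log-concave.

Let $c^*$ be its maximum, attained at $j^*$. The indices with $c_{n,j}\ge c^*/2$ form an interval $\{j_0,\dots,j_0+L-1\}$. Log-concavity gives $c_{n,j}\le c^*2^{-\lfloor|j-j^*|/L\rfloor}$, and hence $\theta_1\le4Lc^*$.

Consider the submatrix of $\mathbf C_n$ with rows $j_0+1,\dots,j_0+L$ and columns $1,\dots,L$. Its entries are nonnegative, and those on and below the diagonal are at least $c^*/2$. Testing with constant vectors gives $\|\mathbf C_n\|_2\ge Lc^*/4$. ∎

### 3.2. The discrepancy for one eigenvalue

The next lemma keeps track of the smoothing by the state equation. This is the source of the powers of $\Delta T$.

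**LEMMA 3.3.** *Let $\bar Z=(Z_1,\dots,Z_{\hat k})^T$. For every control $v$ and every $n\ge1$,*

$$
\|z\|\le\frac{\Delta T}x\|v\|,\qquad|z(T)|^2\le\frac{\Delta T}{2x}\|v\|^2,\qquad|\bar Z|^2\le\frac{(1+x)\Delta T}{x^2}\|v\|^2, \tag{3.8}
$$

$$
\|e^n\|\le\frac{\Delta T}x\,\theta_1(n,x)\|v\|,\qquad|e^n(T)|\le\frac{\Delta T^{1/2}}{x\sqrt{1+x}}\,\theta_2(n,x)\|v\|. \tag{3.9}
$$

*Proof.* We have $z_l=\tau\sum_{i=1}^lr^iv_{l+1-i}$, and

$$
\tau\sum_{i\ge1}r^i=\frac{\tau r}{1-r}=\frac1\lambda,\qquad\tau\sum_{i\ge1}r^{2i}=\frac{\tau r^2}{1-r^2}\le\frac1{2\lambda}.
$$

The first two bounds in (3.8) follow from (2.2) and the inequalities of Young and Cauchy–Schwarz. In the same way,

$$
\sum_kS_k^2\le\frac{\tau r^2(1-f^2)}{1-r^2}\|v\|^2,\qquad\text{so}\qquad|\bar Z|^2\le\frac{1+f}{1-f}\,\frac{\tau r^2}{1-r^2}\|v\|^2 .
$$

As $f\le g$, this gives the third bound in (3.8). Together with (3.4), it also gives the second bound in (3.9).

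Finally, the trapezoidal rule overestimates $\int\chi^2$, so that $\|\chi\|^2\le\tau(1-f^2)/(1-r^2)$. Since $f\le r$,

$$
\|\chi\|\,|\bar Z|\le\frac{\tau r(1+f)}{1-r^2}\|v\|\le\frac{\|v\|}\lambda .
$$

The first bound in (3.9) now follows from (3.4) and Lemma 3.2. ∎

We treat the two norms together, using a parameter $\omega$ equal to $0$ for $\mathbf G$ and $1$ for $\mathbf H$. Let

$$
\|v\|_\omega^2=\gamma\|v\|^2+\omega\langle z(v),z(v)\rangle,\qquad\varepsilon_\omega(\lambda)=\max_{v,w\ne0}\frac{|d(v,w)|}{\|v\|_\omega\|w\|_\omega}.
$$

Set $\sigma=\gamma/\Delta T+\omega(\sqrt{\alpha\gamma}+\alpha\tau)$ and

$$
P_1=\frac{\alpha\Delta T}{\sqrt{\sigma(\gamma/\Delta T+\omega\alpha\Delta T)}},\qquad P_2=\frac\beta{\sqrt{\sigma(\sigma+\omega\beta)}},\qquad R_1=\frac{\alpha\Delta T}\sigma,\qquad R_2=\frac\beta\sigma. \tag{3.10}
$$

For $\omega=0$ these weights reduce to $P_p=R_p=a_p$, where

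$$
a_1=\frac{\alpha\Delta T^2}\gamma,\qquad a_2=\frac{\beta\Delta T}\gamma .
$$

**LEMMA 3.4.** *Let $n=\min\{n_1,n_2\}\ge1$ and*

$$
\mathcal P=\sum_{p=1}^2P_p\,\theta_p(n,x),\qquad\mathcal R=\sum_{p=1}^2R_p\,\theta_p(n_1,x)\,\theta_p(n_2,x).
$$

*Then $\varepsilon_\omega(\lambda)\lesssim\xi^{-2}(\mathcal P+\mathcal R)$ for all $x>0$. If $x\in[1/7,13]$, then $\varepsilon_\omega(\lambda)\gtrsim\mathcal P$. If in addition $n_1=n_2$, then $\varepsilon_\omega(\lambda)\gtrsim\mathcal R$.*

*Proof. First part (upper bound).* We claim that

$$
\sigma|\bar Z|^2\lesssim\xi^{-2}\|v\|_\omega^2 . \tag{3.11}
$$

The term $\gamma/\Delta T$ of $\sigma$ is handled by (3.8). Let $\omega=1$. For the term $\alpha\tau$, (2.2) gives $\alpha\tau|\bar Z|^2\le4\alpha\|z\|^2$. The term $\sqrt{\alpha\gamma}$ is at most $\gamma/\Delta T$ if $a_1\le1$, so suppose that $a_1>1$.

By (2.1), $z_l^2-z_{l-1}^2\le2\tau v_lz_l$. We sum this from a fine node in $(T_{k-1},T_k]$ up to $T_k$, average over the starting node, and sum over $k$. The result is

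$$
|\bar Z|^2\le\Delta T^{-1}\|z\|_\tau^2+2\|v\|\,\|z\|_\tau .
$$

Therefore

$$
\sqrt{\alpha\gamma}\,|\bar Z|^2\le4a_1^{-1/2}\alpha\|z\|^2+2\big(\gamma\|v\|^2+\alpha\|z\|^2\big)\le6\|v\|_\omega^2 ,
$$

which proves (3.11). From (3.8) and (3.11) we also obtain

$$
(\gamma/\Delta T^2+\omega\alpha)\|z\|^2+(\sigma+\omega\beta)z(T)^2\lesssim\xi^{-2}\|v\|_\omega^2 . \tag{3.12}
$$

By (3.4), $\|e^i\|\le\Delta T^{1/2}\theta_1(i,x)|Z|$ and $|e^i(T)|\le\theta_2(i,x)|Z|$. Combining these with (3.11), (3.12), and Lemma 3.1(a), we get for $i\ge n$

$$
|\langle e^i(v),z(w)\rangle|\lesssim\xi^{-2}\,\mathcal P\,\|v\|_\omega\|w\|_\omega . \tag{3.13}
$$

Likewise, $|\langle e^{n_1}(v),e^{n_2}(w)\rangle|\lesssim\xi^{-2}\mathcal R\|v\|_\omega\|w\|_\omega$. The upper bound follows from (3.3).

*Second part (controls with prescribed coarse values).* From now on $x\in[1/7,13]$, so $\chi\ge f\ge e^{-13}$. We may assume $n_1=n\le\hat k-2$, because exchanging $n_1$ and $n_2$ transposes $d$, and there is nothing to prove for larger $n$.

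Let $z$ be continuous and piecewise linear on the fine grid, with $z(0)=0$. Then $z$ is the state of exactly one control $v$, and (2.1) and (2.2) give

$$
\|v\|\le\|z'\|+26\,\Delta T^{-1}\|z\|. \tag{3.14}
$$

Put $\delta=\Delta T$ if $\omega a_1\le1$, and $\delta=\tau\lceil\tau^{-1}\sqrt{\gamma/\alpha}\,\rceil$ otherwise. In both cases $\delta$ is a multiple of $\tau$, $\delta\le\Delta T$, and $\gamma/\delta+\omega\alpha\delta\le2\sigma$. Define hat functions on $[0,T]$ by

$$
h_k(t)=\max\{0,\,1-|t-T_k|/\delta\}.
$$

Given $Z\in\mathbb R^{\hat k-1}$, let $v_Z$ be the control with state $z=\sum_{k=1}^{\hat k-1}Z_kh_k$. This state has coarse values $Z$ and vanishes at $T$. It satisfies $\|z\|^2\lesssim\delta|Z|^2$ and $\|z'\|^2\lesssim|Z|^2/\delta$. By (3.14),

$$
\|v_Z\|_\omega^2\lesssim\sigma|Z|^2 . \tag{3.15}
$$

*Third part (lower bound by $\mathcal P$).* Suppose that $z(w)$ vanishes at $T_1,\dots,T_{\hat k-1}$. Then $e^{n_2}(w)=0$ by (3.4), and (3.3) reduces to a single term:

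$$
d(v,w)=-\langle e^n(v),z(w)\rangle .
$$

We use two controls $w$ of this kind.

Let $\psi$ be piecewise linear with $\psi(i\tau)=\min\{i,\hat m-i\}/\hat m$ for $0\le i\le\hat m$, and zero outside $[0,\Delta T]$. Then $|\psi'|\le1/\Delta T$, and $\int\psi\ge2\Delta T/9$ since $\hat m\ge2$. For $W\in\mathbb R^{\hat k-1}$, let $w$ have the state $\sum_kW_k\psi(\cdot-T_k)$. By (3.14),

$$
\|w\|_\omega^2\lesssim(\gamma/\Delta T+\omega\alpha\Delta T)|W|^2,
$$

while

$$
|d(v_Z,w)|=\alpha\,(\chi,\psi)\,|W^T\mathbf C_nZ|\gtrsim\alpha\Delta T\,|W^T\mathbf C_nZ| .
$$

Take $W$ and $Z$ to be leading singular vectors of $\mathbf C_n$. Then (3.15) and Lemma 3.2 give $\varepsilon_\omega(\lambda)\gtrsim P_1\theta_1(n,x)$.

Next let $w$ have the state $h_{\hat k}$, so that $\|w\|_\omega^2\lesssim\sigma+\omega\beta$. This state is nonnegative and supported in the last subinterval. Hence

$$
|d(v_Z,w)|=|(\mathbf C_nZ)_{\hat k-1}|\,\big(\alpha(\chi(\cdot-T_{\hat k-1}),h_{\hat k})+\beta f\big)\gtrsim\beta\,|(\mathbf C_nZ)_{\hat k-1}| .
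$$

Taking $Z^T$ to be the last row of $\mathbf C_n$ gives $\varepsilon_\omega(\lambda)\gtrsim P_2\theta_2(n,x)$.

*Fourth part (lower bound by $\mathcal R$).* Let $n_1=n_2$. By (3.3), (3.13), and the third part,

$$
\langle e^n(v),e^n(v)\rangle=d(v,v)+2\langle e^n(v),z(v)\rangle\lesssim\varepsilon_\omega(\lambda)\|v\|_\omega^2 .
$$

For $v=v_Z$, (3.4) and (3.15) turn this into

$$
\alpha\Delta T\,|\mathbf C_nZ|^2+\beta\,(\mathbf C_nZ)_{\hat k-1}^2\lesssim\varepsilon_\omega(\lambda)\,\sigma|Z|^2 .
$$

The same two choices of $Z$ give $\varepsilon_\omega(\lambda)\gtrsim R_p\theta_p(n,x)^2$ for $p=1,2$. ∎

### 3.3. The exact order of the discrepancy

We return to the problem of Section 2. Expand $Bv$ and $Bw$ in an orthonormal eigenbasis of $A$, with scalar coefficient functions $v^{(q)}$ and $w^{(q)}$. The form (3.3) is the sum of the corresponding scalar forms. Since $\|B\|\le1$, the sum $\sum_q\|v^{(q)}\|_\omega^2$ is at most $\mathbf v^T\mathbf G\mathbf v$ for $\omega=0$, and at most $\mathbf v^T\mathbf H\mathbf v$ for $\omega=1$. The Cauchy–Schwarz inequality yields

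$$
\varepsilon_G\le\max_{\lambda\in\operatorname{spec}A}\varepsilon_0(\lambda),\qquad\varepsilon_H\le\max_{\lambda\in\operatorname{spec}A}\varepsilon_1(\lambda). \tag{3.16}
$$

We begin with the explicit bound. By (3.2), it implies (1.3).

**THEOREM 3.5.** *For the problem of Section 2, any $h$, $\tau$, $\hat k$, $\hat m\ge2$, and any $n_1,n_2\ge2$,*

$$
\varepsilon_G\le\Delta T\,\frac{3\alpha\Delta T+\beta}\gamma\,\big(\rho_{n_1}\rho_{n_2}+\rho_{n_1}+\rho_{n_2}\big). \tag{3.17}
$$

*For $n_1,n_2\ge1$ the same bound holds with $3\alpha\Delta T$ replaced by $2\alpha/\lambda_\Omega$.*

*Proof.* Insert (3.8) and (3.9) in (3.3), and use Lemma 3.1(a). This gives

$$
\varepsilon_0(\lambda)\le\Big(\frac{a_1}{x^2}+\frac{a_2}{2x}\Big)\big(\rho(x)^{n_1+n_2}+\rho(x)^{n_1}+\rho(x)^{n_2}\big).
$$

By (3.7) and $\rho_\infty>0.29$,

$$
\frac{\rho(x)^i}{x^2}\le\frac{\rho_\infty^{i-2}}4\le3\rho_i\quad(i\ge2),\qquad\frac{\rho(x)^i}{2x}\le\frac{\rho_\infty^{i-1}}4\le\rho_i\quad(i\ge1).
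$$

Now (3.16) gives (3.17). For the last assertion, the second inequality and $x\ge\lambda_\Omega\Delta T$ give $\rho(x)^i/x^2\le2\rho_i/(\lambda_\Omega\Delta T)$. ∎

The next theorem gives the matching upper and lower bounds.

**THEOREM 3.6.** *Consider the problem of Section 2 with $\hat m\ge2$ and $2\le n=\min\{n_1,n_2\}\le\hat k-2$. With the weights (3.10) for $\omega=1$, define*

$$
\Phi_G=\frac{\alpha\Delta T^2\,\Theta_1(n)+\beta\Delta T\,\Theta_2(n)}\gamma,\qquad
\Phi_H=\sum_{p=1}^2\Big(P_p\Theta_p(n)+R_p\Theta_p(n_1)\Theta_p(n_2)\Big).
$$

(i) *On every mesh, $\varepsilon_G\le C\Phi_G$ and $\varepsilon_H\le C\Phi_H$.*

(ii) *There are $\delta_\Omega,C_\Omega>0$, depending only on $\Omega$, such that for $\Delta T\le\delta_\Omega$*

$$
\liminf_{h\to0}\varepsilon_G\ge c\,e^{-C_\Omega n\Delta T}\,\Phi_G .
$$

*If moreover $n_1=n_2$, then $\liminf_{h\to0}\varepsilon_H\ge c\,e^{-C_\Omega n\Delta T}\,\Phi_H$.*

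*The constants $c$ and $C$ are absolute, and the limits are taken with all other parameters fixed.*

*Proof.* (i) Combine (3.16) with Lemma 3.4. In each term, Lemma 3.1(b) gives $\xi^{-2}\theta_p(n,x)\le36\,\Theta_p(n)$. For $\omega=0$ we also use $\mathcal R\le\mathcal P$, which holds because $\theta_p\le1$.

(ii) Let $\lambda$ be a Dirichlet eigenvalue of $-\Delta$, with normalized eigenfunction $y$. We first show that

$$
\liminf_{h\to0}\varepsilon_G\ge\varepsilon_0(\lambda),\qquad\liminf_{h\to0}\varepsilon_H\ge\varepsilon_1(\lambda). \tag{3.18}
$$

Let $y_h$ be the $L^2$ projection of $y$ onto $V_h$. Then $y_h\to y$ and $By_h\to y$ in $L^2(\Omega)$. Let $\pi_h$ be the $L^2$ projection onto $Y_h$. For $s>0$, convergence of the Galerkin method means that the contractions $(I+sA)^{-1}\pi_h$ converge strongly to $(I-s\Delta)^{-1}$.

For a scalar control $v$, the exact and parareal states of $v(t)y_h$ are finite sums of products of these resolvents, with $s=\tau$ or $s=\Delta T$, applied to $By_h$. Hence they converge to the scalar states multiplied by $y$. Testing with $v(t)y_h$ and $w(t)y_h$, where $v,w$ attain $\varepsilon_\omega(\lambda)$, proves (3.18).

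It remains to choose the eigenvalue. Fix $p$, take $x_0$ from Lemma 3.1(b), and put $\lambda_0=x_0/\Delta T$. Fix $\zeta\in C_c^\infty(\Omega)$ with $\|\zeta\|=1$, and let $u$ be $\zeta$ multiplied by a complex plane wave of wave number $\sqrt{\lambda_0}$. Then $\|u\|=1$ and

$$
\|(-\Delta-\lambda_0)u\|\le2\sqrt{\lambda_0}\,\|\nabla\zeta\|+\|\Delta\zeta\| .
$$

By self-adjointness, some eigenvalue $\lambda$ lies within this distance of $\lambda_0$. If $\delta_\Omega$ is small enough, $x=\lambda\Delta T$ therefore satisfies $(x-x_0)^2\le C'_\Omega\Delta T$ and $x\in[1/7,13]$. Lemma 3.1(c) gives

$$
\theta_p(n,x)\ge e^{-C_\Omega n\Delta T/2}\,\Theta_p(n)
$$

for a suitable $C_\Omega$. By (3.18) and Lemma 3.4, the asserted lower bounds hold with $\Phi_G$ and $\Phi_H$ replaced by their terms of index $p$. Averaging over $p=1,2$ completes the proof. ∎

Since $n\Delta T\le T$, the exponential factor in (ii) is at least $e^{-C_\Omega T}$. Lemma 3.1(d) then gives (1.4).

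**REMARK 3.7.** Two iterations are needed for second order in $\Delta T$. Take $n_1=n_2=1$, $\lambda=\lambda_\Omega$, and $v=w=1$, and let $\Delta T\to0$ with $T$ fixed. Then $e^1\le0\le z$, so the three terms in (3.3) are nonnegative. Up to positive factors depending on $\Omega$ and $T$, we have $c_{1,j}\ge\Delta T^2$ for $1\le j\le\hat k$ and $z(t)\ge t$. Hence $-e_k^1\ge\Delta T$ for $k\ge\hat k/2$, up to such a factor. By (3.18), $\liminf_{h\to0}\varepsilon_G$ is at least of order $\alpha\Delta T/\gamma$.

**REMARK 3.8.** Since $P_p\le R_p^{1/2}$ for $\omega=1$, Theorem 3.6(i) implies, for $n\ge2$,

$$
\varepsilon_H\lesssim\eta\rho_*^n+(\eta\rho_*^n)^2,\qquad\eta^2=\frac{\alpha\Delta T+\beta}{\gamma/\Delta T+\sqrt{\alpha\gamma}+\alpha\tau}.
$$

Fix $\alpha>0$, $\beta$, and $\Delta T$, and let $\gamma\to0$. A given accuracy relative to $\mathbf H$ is then reached after $\frac14\log(1/\gamma)/\log(1/\rho_*)+O(1)$ iterations, uniformly in $h$, $\tau$, and $\hat k$. The count obtained from (1.2) has the coefficient $1$ in place of $1/4$. If $\tau^2\le\gamma/\alpha\le\Delta T^2$, then $P_1$ is comparable to $a_1^{1/4}$. Theorem 3.6(ii) therefore shows that the coefficient $1/4$ cannot be lowered uniformly in the discretization.

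### 3.4. Convection and boundary control

The upper bound for $\varepsilon_G$ does not require an orthogonal eigenbasis. In its place we use the theorem of Crouzeix and Palencia [3]. It states that if $F$ is a matrix-valued rational function without poles in the numerical range $W(A)$ of a matrix $A$, then

$$
\|F(A)\|\le(1+\sqrt2)\max_{\lambda\in W(A)}\|F(\lambda)\|_2 . \tag{3.19}
$$

**THEOREM 3.9.** *Let $A$ be the Galerkin discretization in $Y_h$ of $-\Delta+\vec c\cdot\nabla$, where $\vec c$ is bounded, divergence-free, and independent of time. If $n_1,n_2\ge2$, then $\varepsilon_G\le C\Phi_G$, where $C$ depends only on $\Omega$, $\|\vec c\|_\infty$, and $T$.*

*Proof.* In this proof, constants may depend on $\Omega$, $\|\vec c\|_\infty$, and $T$. For complex $y\in Y_h$ we have $\operatorname{Re}(Ay,y)=\|\nabla y\|^2$ and $|\operatorname{Im}(Ay,y)|\lesssim\|\nabla y\|\,\|y\|$. Thus every $x=s+it\in\Delta T\,W(A)$ satisfies

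$$
s\ge\lambda_\Omega\Delta T,\qquad t^2\lesssim s\,\Delta T,\qquad|x|\lesssim s .
$$

Put $\xi=\min\{1,s\}$.

*First part (scalar bounds).* We have $|r(\lambda)|\le r(\operatorname{Re}\lambda)$. Hence the proof of Lemma 3.3 applies to complex $\lambda$, with $s$ in place of $x$ everywhere except in $\theta_p(n,x)$. We claim that

$$
\theta_p(j,x)\lesssim\xi^2\,\Theta_p(j),\qquad2\le j\le\hat k-2. \tag{3.20}
$$

Both $|f(x)|$ and $|g(x)|$ are at most $g(s)$. Also $g-f=g\varphi$, and $|\varphi(x)|\le|x|^2/2$ by (3.6). Therefore, for some $C_1\ge1$,

$$
\theta_p(j,x)\le\Big(\frac{|g(x)-f(x)|}{1-g(s)}\Big)^j\le\min\{C_1s,\,2/s\}^j .
$$

Since $\Theta_p(j)\ge12^{-j}$, this proves (3.20) for $s\le1/(12C_1)$ and for $s\ge24$.

For the remaining $s$, the function $t\mapsto|(g-f)(s+it)|^2$ is even, has a bounded second derivative, and is bounded away from zero at $t=0$, uniformly in $\hat m$. As $t^2\lesssim\Delta T$, it follows that $|(g-f)(x)|\le(1+C\Delta T)(g-f)(s)$. Hence $\theta_p(j,x)\le e^{CT}\theta_p(j,s)$, and (3.20) is proved.

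*Second part (duality).* From $\|\nabla y\|^2\le\|Ay\|\,\|y\|$ and the Poincaré inequality we get $\|\nabla y\|\lesssim\|Ay\|$. Consequently,

$$
\|A^*y\|\le\|Ay\|+2\|\vec c\|_\infty\|\nabla y\|\lesssim\|Ay\| .
$$

Let $U=\Delta TA(I+\Delta TA)^{-1}$. Both $U$ and $I-U=(I+\Delta TA)^{-1}$ are contractions. Splitting $y=Uy+(I-U)y$ gives

$$
\|U^*y\|\le\|Uy\|+\Delta T\|A^*(I-U)y\|\lesssim\|Uy\| .
$$

It follows that

$$
|(y,y')|=|(U^{-1}y,U^*y')|\lesssim\|U^{-1}y\|\,\|Uy'\| . \tag{3.21}
$$

In orthonormal bases for the time variable, the maps from $Bv$ to $Uz$, $Uz(T)$, $U^{-1}e^j$, and $U^{-1}e^j(T)$ are matrix-valued rational functions of $A$ without poles in $W(A)$. The symbol of $U$ is $x/(1+x)$, whose modulus is comparable to $\xi$. By (3.19) and the first part,

$$
\|Uz\|\lesssim\Delta T\|v\|,\qquad\|Uz(T)\|\lesssim\Delta T^{1/2}\|v\|,
$$

$$
\|U^{-1}e^j\|\lesssim\Delta T\,\Theta_1(j)\|v\|,\qquad\|U^{-1}e^j(T)\|\lesssim\Delta T^{1/2}\Theta_2(j)\|v\|\qquad(j\ge2).
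$$

Apply (3.21) to the first two terms of (3.3), and use $\|y\|\le\|U^{-1}y\|$ in the third. The assertion follows because $\Theta_p(j)\le\Theta_p(n)\le1$ for $j\ge n$. ∎

**REMARK 3.10.** Let $A$ be any self-adjoint positive definite operator on $Y_h$. Suppose that the control operator satisfies only $\|A^{-\nu}B\|\le C_B$ for some $\nu\in[0,1]$. For Robin boundary control in $L^2(\partial\Omega)$, the trace theorem gives this for $1/4<\nu\le1/2$.

Lemma 3.3 shows that $\varepsilon_0(\lambda)\le3x^{-2}\sum_pa_p\theta_p(n,x)$. Expanding $A^{-\nu}Bv$ instead of $Bv$ in the proof of (3.16) multiplies this bound by $C_B^2\lambda^{2\nu}$. Since $x^{2\nu-2}\le\xi^{-2}$, Lemma 3.1(b) gives, for $n\ge2$,

$$
\varepsilon_G\le108\,C_B^2\,\Delta T^{-2\nu}\,\Phi_G .
$$

## 4. Application to inexact FOM

In [6] the constants in the inner tolerances are chosen by trial. Theorem 3.5 allows the parareal iteration counts to be set from known quantities. We consider the problem of Section 2 and apply FOM to $\mathbf G^{-1}\mathbf H\mathbf u=\mathbf G^{-1}\mathbf b$, using the $\mathbf G$ inner product and a zero initial guess. We assume that $\mathbf b$ is given exactly and is scaled so that $\|\mathbf G^{-1}\mathbf b\|_{\mathbf G}=1$.

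By (3.8), the spectrum of $\mathbf G^{-1}\mathbf H$ lies in $[1,\kappa]$, where

$$
\kappa=2+\frac1\gamma\Big(\frac\alpha{\lambda_\Omega^2}+\frac\beta{2\lambda_\Omega}\Big).
$$

Any positive lower bound for $\lambda_\Omega$ may be used here. Let $\tilde r_j$ be the norm of the computed residual after $j$ steps, with $\tilde r_0=1$. The next proof follows the residual gap argument of Simoncini and Szyld [14], combined with (3.17) and (3.19).

**COROLLARY 4.1.** *Let $0<\epsilon<1$ and $M=\lceil2\sqrt\kappa\,\log(30\kappa/\epsilon)\rceil$. At step $j$, use $n_1=n_2=n(j)$, where $n(j)\ge2$ is the least integer with*

$$
(3a_1+a_2)\,\rho_{n(j)}\le\frac{\epsilon}{12M\,\tilde r_{j-1}}. \tag{4.1}
$$

*Stop as soon as $\tilde r_m\le\epsilon/2$. In exact arithmetic, all iterates exist, the method stops after at most $M$ steps, and the true final residual has norm at most $\epsilon$.*

*Proof.* Norms and adjoints refer to the $\mathbf G$ inner product. Suppose that $m\le M$ steps are taken, with orthonormal Arnoldi basis $\mathbf V$. Let $\mathbf d_j$ be the error in the $j$th product. By (3.17), (4.1), and $\tilde r_{j-1}>\epsilon/2$,

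$$
\|\mathbf d_j\|\le\frac\epsilon{4M\tilde r_{j-1}}\le\frac1{2M}.
$$

The $m$ steps are exact Arnoldi steps for

$$
\tilde{\mathbf H}=\mathbf G^{-1}\mathbf H+[\mathbf d_1,\dots,\mathbf d_m]\mathbf V^*,
$$

and the perturbation has norm at most $1/2$. Thus $W(\tilde{\mathbf H})$ lies within distance $1/2$ of $[1,\kappa]$. In particular, the Hessenberg matrix $\mathbf T=\mathbf V^*\tilde{\mathbf H}\mathbf V$ satisfies $\|\mathbf T^{-1}\|\le2$, and the $m$th iterate exists.

The operator $\mathbf I-\tilde{\mathbf H}\mathbf V\mathbf T^{-1}\mathbf V^*$ has norm at most $3\kappa$. It maps the $\tilde{\mathbf H}$-residual of any vector in the Krylov space to the computed FOM residual. Hence $\tilde r_m\le3\kappa\|q(\tilde{\mathbf H})\|$ for every polynomial $q$ of degree at most $m$ with $q(0)=1$.

Choose for $q$ the scaled Chebyshev polynomial of $[1,\kappa]$, and put $\vartheta(t)=\operatorname{arccosh}(1+2t/(\kappa-1))$. The set $W(\tilde{\mathbf H})$ is enclosed by the ellipse with foci $1$ and $\kappa$ that passes through $1/2$. There,

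$$
|q|\le\frac{\cosh(m\vartheta(1/2))}{\cosh(m\vartheta(1))}\le2e^{-m/(2\sqrt\kappa)},
$$

because $\vartheta'(t)=(t(\kappa-1+t))^{-1/2}\ge\kappa^{-1/2}$ on $[1/2,1]$. By (3.19),

$$
\tilde r_m\le15\kappa\,e^{-m/(2\sqrt\kappa)}. \tag{4.2}
$$

So the method stops no later than step $M$.

Let $\mathbf y^{(j)}\in\mathbb R^m$ be the coefficient vector of the $j$th iterate, padded with zeros. For $j\le m$, the vector $\mathbf T(\mathbf y^{(m)}-\mathbf y^{(j-1)})$ has norm $\tilde r_{j-1}$. The $j$th entry of $\mathbf y^{(j-1)}$ is zero, so $|y_j^{(m)}|\le2\tilde r_{j-1}$. The true and computed residuals differ by $\sum_jy_j^{(m)}\mathbf d_j$, whose norm is at most $\epsilon/2$. ∎

The number $M$ does not depend on $h$, $\tau$, $\Delta T$, or $T$. By (4.1) and (4.2), the counts $n(j)$ have a bound that involves the discretization and the horizon only through $\Delta T$, and this bound does not increase when $\Delta T$ decreases. The total number of parareal iterations therefore stays bounded as $\hat k\to\infty$, both for fixed $\Delta T$ and for fixed $T$. For fixed $T$ and sufficiently large $\hat k$, two iterations per solve suffice.

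To illustrate the size of the gain, we evaluate the two bounds for the data of Experiment 1 in [6]: $T=1$, $\alpha=1$, $\beta=12$, and $\hat k=32$. The coefficient of $(\rho_{n_1}+\rho_{n_2})\|\mathbf G\|_2/\gamma$ is about $294$ in (1.2) and about $0.38$ in (1.3). This ratio corresponds to more than five parareal iterations in every state solve and every adjoint solve.

## 5. Concluding remarks

With at least two parareal iterations, the error in the reduced Hessian of the heat control problem has a bound that depends on the coarse step and not on the length of the time interval. For a fixed domain and horizon, small coarse steps, and sufficiently fine spatial meshes, Theorem 3.6 determines the worst case of this error up to a constant factor. In that regime, no mesh-independent bound can have a better dependence on $n_1$, $n_2$, $\hat k$, $\hat m$, $\alpha$, $\beta$, or $\gamma$.

For convection–diffusion and boundary control we have proved upper bounds only. The discrepancy estimates apply to any outer iteration, but Corollary 4.1 uses full orthogonalization. We have not proved a corresponding convergence result for the truncated methods of [6].
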